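# Local Gossip Weights in Directed Networks: Nearly Tight Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well the nodes of a directed network can choose a fixed row-stochastic gossip matrix after $r$ rounds of communication. This choice determines the two network constants in the guarantee for Ortega and Jafarkhani's DT-GO algorithm: the consensus time $\tau$ and the norm of the correction matrix $D$. For worst-case strongly connected networks with $N$ nodes, $1\le r\le N/3$, and randomized rules that succeed with probability $2/3$, the best achievable values are
$$\ln\tau=\tilde\Theta\big(\min\{N,\ N^2/r^2\}\big),\qquad \ln\|D\|_2=\tilde\Theta\big(\min\{N,\ N^2/r^2+\sqrt N\}\big),$$
where the tilde hides powers of $\ln N$. Thus Metropolis weights have no directed counterpart: every rule remains exponentially slow while $r=O(\sqrt N)$. The upper bounds beyond that threshold come from a new rule that does not use out-degrees. The bounds extend to fixed delays of at most $B<N$ rounds, with the weights chosen after $(B+1)r$ rounds.

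## I. Introduction

Decentralized optimization asks $N$ nodes, each holding a private cost $f_v$, to minimize $f=\frac1N\sum_v f_v$ by talking to their neighbors. When links are one-way and transmitters do not know their audience, each node can still average what it hears. This gives a row-stochastic matrix $W$ whose powers converge to $W^\infty=\mathbf 1\pi^\top$. The DT-GO algorithm of Ortega and Jafarkhani [1] learns $\pi$ in a warm-up period and then iterates
$$X(t+1)=W^{\tau_g}\big(X(t)-\eta D\,\Gamma(t)\big),\qquad D=\operatorname{diag}\Big(\frac1{N\pi_v}\Big).\tag{1}$$
The rows of $X$ are the local models and those of $\Gamma$ are stochastic gradients.

Suppose $\|W^{\tau_g}-W^\infty\|_2^2\le1-c$. For smooth costs with bounded stochastic gradients, they bound the mean squared gradient at $\tilde x=\sum_v\pi_vx_v$ over $T$ iterations by
$$O\Big((NT)^{-1/2}+\big(\|D\|_2/(cT)\big)^{2/3}+T^{-1}\Big).$$
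The first term matches centralized SGD, but it dominates only after about $N^3(\|D\|_2/c)^4$ iterations of $\tau_g$ rounds each. They suggest inverse in-degree weights and allow any other gossip matrix. We determine how much a better choice can reduce $\|D\|_2$ and $\tau_g/c$.

Later analyses also take $W$ as given. A journal version of DT-GO removes the need for repeated gossip [2]. Liang et al. [3] obtain nearly optimal rates in terms of the spectral gap and skewness of $W$.

The choice of $W$ is well understood on undirected graphs. There, knowing the neighbors' degrees suffices for polynomial consensus time [4], and for optimal worst-case hitting and cover times [5], [6]. On directed graphs, equal weights can make $\pi$ factorially uneven [7]. Distributed balancing algorithms reach balanced weights in the limit [8], [9]. We know of no earlier trade-off that covers all $r$-round rules on directed graphs.

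Our bounds are summarized below. They hold for worst-case networks and are tight up to powers of $\ln N$.

| Rounds $r$ | Best $\ln\tau$ | Best $\ln\Vert D\Vert_2$ |
|---|---|---|
| $1\le r\le N^{1/2}$ | $N$ | $N$ |
| $N^{1/2}\le r\le N^{3/4}$ | $N^2/r^2$ | $N^2/r^2$ |
| $N^{3/4}\le r\le N/3$ | $N^2/r^2$ | $\sqrt N$ |

For $r=N^{o(1)}$, inverse in-degrees attain the best worst-case $\ln\|D\|_2$ within a factor $1+o(1)$. We also show that DT-GO itself, with the usual step-size restriction, stalls on our examples.

Some restriction on $r$ is necessary. After $N$ rounds of flooding, every node knows the graph. The nodes can then average the identity with the permutation matrices of cycles covering all links. This gives $D=I$ and polynomial consensus time [10].

## II. Setup and proposed algorithm

### A. Problem setup

A network is a strongly connected digraph $G$ on $N$ nodes, with a self-loop at each node. For $w\ne v$, we write $v\to w$ if **$v$ hears $w$**, so arcs point against the flow of messages. Let $d(v,w)$ be the distance along arcs. The in-degree of a node is the number of nodes it hears.

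A *gossip matrix* is a row-stochastic $W$ with $W_{vw}>0$ exactly when $w=v$ or $v\to w$. We also regard it as a random walk along the arcs. Let $U$ be the inverse in-degree matrix. The *consensus time* is
$$\tau(W)=\min\{t\ge1:\|W^t-W^\infty\|_2^2\le1/2\}.$$
Since $W^{jt}-W^\infty=(W^t-W^\infty)^j$, every admissible pair $(\tau_g,c)$ has $\tau_g/c\ge\tau(W)/2$. Conversely, $(\tau(W),1/2)$ is admissible.

We use two standard facts.

**(F1)** Put $b=\lceil\log_2N\rceil+4$. Any two rows of $W^{b\tau(W)}$ are within total variation distance $1/4$. Indeed, each row is within $\ell_1$ distance $\sqrt N\,2^{-b/2}\le1/4$ of $\pi$.

**(F2)** If some column of $W^t$ has all entries at least $\gamma$, then $\tau(W)\le t\lceil\gamma^{-1}\ln(8N)\rceil$. Indeed, by Doeblin's coupling, each row of $W^{jt}$ is within $\ell_1$ distance $2(1-\gamma)^j$ of $\pi$.

Each node has a *label*, consisting of a distinct identifier in $\{1,\dots,N\}$ and an independent random seed.

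**Definition 1 (Local rule).** The *radius-$r$ view* of $v$ consists of the labels and in-degrees of all nodes $u$ with $d(v,u)\le r$, and all arcs leaving nodes with $d(v,u)<r$. An *$r$-round rule* computes row $v$ of a gossip matrix from this view. The rule may depend on $N$.

The view is what $v$ can learn in $r$ rounds with messages of unlimited size.

Let $\tau^*(N,r)$ be the infimum of the numbers $t$ for which some $r$-round rule achieves $\tau(W)\le t$ with probability at least $2/3$, on every $N$-node network and for every assignment of identifiers. Define $D^*(N,r)$ in the same way for $\|D\|_2$.

### B. Networks that defeat local rules

The classical slow digraph is a chain in which every wrong turn returns the walk to the start. Hiding each wrong turn behind its own path of $r$ nodes leaves room for only $N/r$ turns. Our construction fits many more by reusing the hidden paths.

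**Definition 2 (Lock).** Fix integers $q\ge16$ and $k,p\ge1$, and a tail length $\ell\in\{0,r\}$. A *strand of height $j$* is a directed path whose nodes have heights $j,j-1,\dots,-\ell$. Its first node is its top and its last node is its end. A lock consists of:

1. An entry path of at least $2r+1$ nodes, starting at a node $y$.
2. $p$ main strands of height $k$. The entry path leads to the top of the first, and each end leads to the top of the next. The last end is called $z$.
3. For each $0\le j<k$, a set of $q-1$ decoy strands of height $j$, whose ends point to $y$.
4. An arc from every node of height $j\ge1$, on any strand, to the top of each decoy of height $j-1$.

The *single lock* is closed by the arc $z\to y$. The *double lock* consists of two locks, called its halves, joined by $z_1\to y_2$ and $z_2\to y_1$. We allow $\ell=0$ only in the single lock with $p=1$.

Both networks are strongly connected. A lock needs at most
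$$(p+qk)(k+\ell+1)+2r+1\tag{2}$$
nodes. We lengthen an entry path to obtain exactly $N$ nodes.

### C. Algorithm design

Our rule is intended for $\sqrt N\le r\le N$ and large $N$. It uses an integer $M$ with $N\le M\le N^2$. The choice $M=r^2$ is admissible, so the nodes need not know $N$. Set
$$S=\lceil3\log_2M\rceil,\qquad R=\Big\lfloor\frac r{S+6}\Big\rfloor,\qquad s=\Big\lfloor\frac R{S^2}\Big\rfloor,\qquad\epsilon=M^{-4}.$$
Thus $s=\Theta(r/\ln^3N)$. Let $g(j)=M^{-2j/R}$ for $0\le j\le R$, and $g(j)=0$ for $j>R$.

The rule first divides the network into clusters whose members can see one another. Each small cluster then puts almost all its external weight on the neighboring cluster from which the most can be reached.

**Algorithm 1.** Ties and arbitrary choices are resolved by identifiers.

*Step 1: Cut.* Initially $F=\emptyset$, and all nodes are active and in one class. Repeat the following stage $S$ times.

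- Each active $x$ draws independent exponential clocks $E_{x,0},\dots,E_{x,R}$, where $E_{x,j}$ has rate $g(j)-g(j+1)$. It also draws $\rho_x$ uniformly from $\{R+1,\dots,2R\}$.
- Each active $v$ selects the earliest clock $E_{x,j}$ for which $x$ is in its class and $d(v,x)\le j$.
- If $d(v,x)=j$ or $d(x,v)=\rho_x$, then $v$ joins $F$. Otherwise, if $d(x,v)<\rho_x$, then $v$ is *settled*. In both cases it becomes inactive.
- The remaining active nodes form new classes according to the clock they selected.

Finally, the nodes still active join $F$, and each settled node joins $F$ independently with probability $1/R$.

*Step 2: Choose favorites.* The *clusters* are the singletons of $F$ and the strongly connected components of $G-F$. For distinct clusters, write $K\to J$ if some arc goes from $K$ to $J$.

A *gate* is a singleton of $F$ or a cluster with at least $s$ nodes. Put $\omega(K)=s$ for gates and $\omega(K)=|K|$ otherwise. A path $K_0\to\dots\to K_m$, with $m\ge0$, is *open* if none of $K_0,\dots,K_{m-1}$ is a gate. Its length is $\sum_{i<m}\omega(K_i)$.

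Let $\delta(K,Z)$ be the least length of an open path from $K$ to $Z$, or $\infty$ if there is none. Define the score
$$\Phi(K)=\sum_Z\omega(Z)\,\big(2s-\delta(K,Z)\big)_+ .$$
Each non-gate $K$ chooses a successor $K^\star$ of maximum score, called its *favorite*, and one arc from $K$ to $K^\star$.

*Step 3: Assign weights.* Each cluster $K$ chooses a closed walk inside $K$, of length at most $|K|^2$, that uses the self-loop of every node of $K$. Let $P_{vw}$ be the fraction of this walk's steps from $v$ that go to $w$.

Let $Q$ be the stochastic matrix that moves the tail of each arc chosen in Step 2 to its head and fixes all other nodes. Output
$$W=(1-\epsilon-\epsilon^3)P+\epsilon Q+\epsilon^3U.\tag{3}$$

Step 1 is a directed low-diameter decomposition, in the spirit of [11], arranged so that a node needs information only from upstream. It adapts the ball selection of Linial and Saks [12], and its analysis uses a halving argument like Fineman's [13].

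### D. Incorporating delays

As in [1], a link with a delay of $j$ rounds is replaced by a chain of $j$ virtual relays. Self-loops have no delay. The consensus time and $D$ are then computed from the extended matrix, with entries $1$ in $D$ for the relays.

If all delays are at most $B$, the extended walk, observed on real nodes, is the walk of $W$. Each of its steps lasts between $1$ and $B+1$ rounds.

## III. Performance bounds and proofs

We state the main theorem and derive it from two propositions, which are proved afterwards. We then treat delays and the consequences for DT-GO.

### A. Case without delays

Put $\Lambda=N\ln(1+N/r^2)$. Note that $\Lambda\ge(\ln2)\min\{N,N^2/r^2\}$.

**Theorem III.1.** There are absolute constants $a,A>0$ such that, for all sufficiently large $N$ and all $1\le r\le N/3$,
$$a\Lambda\ \le\ \ln\tau^*(N,r)\ \le\ A\min\Big\{N\ln N,\ \frac{N^2}{r^2}\ln^7N\Big\},\tag{4}$$
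$$a\big(\Lambda+\sqrt N\big)\ \le\ \ln D^*(N,r)\ \le\ A\min\Big\{N\ln N,\ \frac{N^2}{r^2}\ln^7N+\sqrt N\ln N\Big\}.\tag{5}$$
If $r=N^{o(1)}$, then $\ln D^*(N,r)=(1-o(1))N\ln N$, and inverse in-degree weights attain this asymptotic value.

**Proposition III.2.** Fix an $r$-round rule, assign identifiers uniformly at random, and let $\phi_0=(8/q)^{pk}$.

(i) On the single lock, $\|D\|_2\ge1/(N\phi_0)$ with probability at least $3/8$.

(ii) On the double lock, the following holds with probability at least $3/4$. For $i=1,2$ and all $t$, the walk from $y_i$ leaves its half within $t$ steps with probability at most $t\phi_0$. Moreover, $\tau(W)\ge3/(8b\phi_0)$.

**Proposition III.3.** For large $N$ and $\sqrt N\le r\le N$, Algorithm 1 is an $r$-round rule. On every network, with probability at least $2/3$, it gives both
$$\ln\tau(W)=O\Big(\frac{N^2}{r^2}\ln^7N\Big),\qquad\ln\|D\|_2=O\Big(\frac{N^2}{r^2}\ln^7N+\sqrt N\ln N\Big).$$

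*Proof of Theorem III.1.* All entries of $U^{N-1}$, and hence all stationary weights of $U$, are at least $N^{-(N-1)}$. So $U$ has $\|D\|_2\le N^N$, and $\ln\tau(U)=O(N\ln N)$ by (F2). Together with Proposition III.3, this proves the upper bounds.

Both probabilities in Proposition III.2 exceed $1/3$. Averaging over identifiers therefore shows that its bounds apply to $D^*$ and $\tau^*$. It remains to choose parameters.

Let $m=\lfloor N/(18r)\rfloor$, and suppose $m\ge16$. Take
$$\ell=r,\qquad p=m,\qquad k=\min\{r,\lfloor m/16\rfloor\},\qquad q=\lfloor m/k\rfloor.\tag{6}$$
By (2), the double lock needs at most $6r(2m+1)\le N$ nodes. There are two cases.

- If $m\ge16r$, then $pk\ge N/36$ and $q\ge\max\{16,N/(72r^2)\}$.
- Otherwise, $pk\ge m^2/32=\Omega(N^2/r^2)$ and $q\ge16$.

In both cases, $\ln(1/\phi_0)=pk\ln(q/8)=\Omega(\Lambda)$. If instead $m<16$, then $\Lambda=O(1)$. Hence $\ln\tau^*$ and $\ln D^*$ are always at least $\Omega(\Lambda)-O(\ln N)$.

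Two more examples absorb the $O(\ln N)$ term. On the directed cycle, walks from opposite nodes have disjoint supports at times $t<\lfloor N/2\rfloor$. By (F1), $\tau^*\ge\lfloor N/2\rfloor/b$, and (4) follows.

Next, the single lock with $\ell=0$, $p=1$, $q=16$ and $k=\lfloor\sqrt N/11\rfloor$ needs at most $34k^2+2r+1\le N$ nodes. It gives $D^*\ge2^k/N$, and (5) follows.

Finally, let $r=N^{o(1)}$. Use the single lock with $\ell=r$, $k=r\lceil\ln N\rceil$, $q=\lfloor N/(k^2\ln N)\rfloor$, and $p$ as large as (2) permits. The decoys and entry path need only $o(N)$ nodes. Thus $pk=(1-o(1))N$ and $\ln(q/8)=(1-o(1))\ln N$. ∎

### B. Proof of the lower bounds

The argument uses indistinguishable views, a standard method in local computation [14].

*Proof of Proposition III.2.* Let $v$ be a main-strand node of height $j\ge1$. Its $q$ successors start $q$ disjoint paths with heights $j-1,\dots,-\ell$. One is the rest of its own strand, and the others are decoys.

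Until an end is passed, every arc lowers the height by one. If $\ell=r$, the view of $v$ therefore contains no end. If $\ell=0$, every end points to $y$, and the view stops inside the entry path. In either case, $v$ is the only node of height at least $j$ in its view. Any permutation of the $q$ paths is consequently an automorphism of the unlabeled view.

The labels are exchangeable, so the weights that $v$ gives its successors are exchangeable. If $v^+$ is the next node on its strand, then
$$\theta_v=\frac{W_{vv^+}}{1-W_{vv}}$$
has mean $1/q$. By Markov's inequality, the average of these $pk$ numbers is at most $8/q$ with probability at least $7/8$. On that event, the arithmetic–geometric mean inequality gives
$$\phi:=\prod_v\theta_v\le\phi_0.$$

(i) Let $y'$ be node number $r+1$ of the entry path. Each later node of the entry path and main strands has exactly one incoming arc other than its self-loop. The stationarity equations give
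$$\pi_z(1-W_{zz})=\phi\,\pi_{y'}(1-W_{y'y'}).$$
The views of $z$ and $y'$ are disjoint isomorphic paths. By exchangeability, $W_{zz}\le W_{y'y'}$ with probability at least $1/2$. Therefore $\pi_z\le\phi_0$ with probability at least $1/2-1/8=3/8$.

(ii) With probability at least $3/4$, both halves have $\phi\le\phi_0$. Each departure from $y_i$ starts an attempt that either returns to $y_i$ through a decoy or leaves the half. The second outcome has probability at most $\phi_0$. At most $t$ attempts start in $t$ steps, which proves the escape bound.

Rows $y_1$ and $y_2$ of $W^t$ thus have total variation distance at least $1-2t\phi_0$. By (F1), $1-2b\tau(W)\phi_0\le1/4$. ∎

The lower bound on $\tau^*$ holds even if views include out-degrees. To see this, subdivide each arc joining the halves by $p+qk$ new nodes. Add arcs from these nodes to the strand nodes of the half just left, until all those strand nodes have equally many listeners. The new nodes lie outside the views that determine the $\theta_v$, so the symmetry and the escape bound persist. The parameters (6) still fit in $N$ nodes.

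### C. Proof of the upper bounds

We need three lemmas. The first controls the cut.

**Lemma III.4.** Any two nodes $u,v$ of a cluster satisfy $d(u,v)\le3R$. With probability at least $2/3$, we have $F\ne\emptyset$ and $s|F|\le20N$. Algorithm 1 is an $r$-round rule.

*Proof.* Let $K$ be a strongly connected component of $G-F$, and suppose it lies in one active class at the start of a stage. Consider an arc $v\to w$ in $K$, where $w$ selects $E_{x,j}$. Since $w\notin F$, we have $d(w,x)<j$, so $d(v,x)\le j$. Thus $v$ selects a clock no later than $w$ does. By strong connectivity, all of $K$ selects the same clock.

Also, $d(x,w)\le d(x,v)+1$ and $d(x,w)\ne\rho_x$. So if $v$ is settled, $w$ is too. It follows that $K$ is either settled entirely or stays in one active class. As $K$ avoids $F$, it is settled at some stage, and then $d(u,v)\le d(u,x)+d(x,v)\le3R$.

Now condition on the history before a stage. For an active $v$, put
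$$\Psi(v)=\sum_{x\text{ in the class of }v}g(d(v,x))\ \ge1,$$
and put $\Psi(v)=0$ for an inactive $v$. An active $v$ selects a clock of $x$ with probability $g(d(v,x))/\Psi(v)$.

For $j<R$ we have $g(j)-g(j+1)\le(2\ln M/R)\,g(j)$, and $g(R)=M^{-2}$. Hence $v$ joins $F$ in this stage with probability at most
$$\frac{2\ln M}R+\frac N{M^2}+\frac1R\le\frac SR.$$

If $v$ selects a clock of $x$ and stays active, every $u$ in its new class satisfies $d(u,x)\le R<d(x,u)$. This relation cannot hold for both orders of a pair. The new value $\Psi'(v)$ therefore satisfies
$$\mathbb E\,\Psi'(v)\le\frac1{\Psi(v)}\sum_{u,x}g(d(v,u))\,g(d(v,x))\,\mathbf 1\{d(u,x)\le R<d(x,u)\}\le\frac{\Psi(v)}2,$$
where the sum runs over the old class. So $v$ is still active after $S$ stages with probability at most $N2^{-S}\le1/R$.

Altogether, $\Pr[v\in F]\le(S^2+2)/R\le2/s$. By Markov's inequality, $s|F|\le20N$ with probability at least $9/10$. The final sampling gives $\Pr[F=\emptyset]\le e^{-N/R}\le e^{-6}$.

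For locality, induction shows that the state of a node after stage $i$ is determined by its view of radius $(i+2)R$. To compute its row, $v$ needs its own cluster. If that is not a gate, it also needs the clusters at open distance less than $2s$ from its cluster's successors.

Each of these clusters has a node within distance $3s\le R$ of $v$. The cluster can be identified from the subgraph within distance $3R$ of that node, together with membership in $F$ there. A view of radius $4R+(S+2)R\le r$ suffices. ∎

Put $N'=N+s|F|$ and $\nu=N'/s\ge1$, so that $\sum_K\omega(K)\le N'$. Call the cluster arcs $K\to K^\star$ *free*, and all others *paid*. The next lemma is the main step. It shows that favorites alone can carry the walk almost all the way to any target.

**Lemma III.5.** From any cluster, there is a simple path to any gate with at most $5\nu^2$ paid arcs. There is also a simple path to any cluster with at most $10\nu^2+4\sqrt{N'}$ paid arcs.

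*Proof.* Define the *loss* of a non-gate $K$ by
$$\lambda(K)=\sum_Z\omega(Z)\Big[\max_{J:\,K\to J}\big(2s-\delta(J,Z)\big)_+-\big(2s-\delta(K^\star,Z)\big)_+\Big].$$
Every summand is nonnegative. Gates have loss zero.

*Total loss along a path.* Let $K$ be a non-gate. For every successor $J$, we have $\delta(K,Z)\le\omega(K)+\delta(J,Z)$. Hence
$$\Phi(J)\le\Phi(K^\star)\le\Phi(K)+\omega(K)N'-\lambda(K).$$
If $K$ is a gate, then $\Phi(J)\le2sN'=2\omega(K)N'$. Since $0\le\Phi\le2sN'$, summing along any path gives
$$\sum_{i<m}\lambda(K_i)\le2N'\Big(s+\sum_{i<m}\omega(K_i)\Big).\tag{7}$$
Call $K$ a *fork* if $\lambda(K)\ge s^2$. By (7), a simple path leaves at most $4\nu^2$ forks. It also contains at most $\nu$ gates.

*Greedy paths.* Suppose $K_0$ has an open path to $Z$. Move to the favorite whenever the favorite has an open path to $Z$. Otherwise, move to any successor that has one. Non-gates span no cycle, so this produces a simple open path $K_0,\dots,K_m=Z$. Write $w_i=\sum_{j>i}\omega(K_j)$.

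If the arc leaving $K_i$ is paid, then $K_i^\star$ has no open path to $Z$. It therefore has none to any $K_j$ with $j>i$. Among these clusters, those with $\sum_{i<l<j}\omega(K_l)<s$ have total weight at least $\min\{s,w_i\}$. Each of them satisfies $\delta(K_{i+1},K_j)<s$. Consequently,
$$\lambda(K_i)\ge s\min\{s,w_i\}.\tag{8}$$

*Reaching a gate.* Any path to a gate splits into open paths ending at gates and single arcs leaving gates. Replace each open piece by a greedy path with the same endpoints. On these pieces $w_i\ge s$, so by (8) every paid arc leaves a fork. After erasing cycles, we have a simple path in which every paid arc leaves a fork or a gate. There are at most $4\nu^2+\nu\le5\nu^2$ such arcs.

*Reaching any cluster.* Take any path to the target. If it has a gate before the target, reach the last such gate as above and cross the next arc. This uses at most $5\nu^2+1$ paid arcs. What remains is open, and we replace it by a greedy path.

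On that path, at most $4\nu^2$ paid arcs have $w_i\ge s$. Suppose $n$ paid arcs have $w_i<s$. Their values $w_i$ are distinct positive integers, so by (8) their losses total at least $sn^2/2$. The subpath starting at the first of them has weight at most $2s$. By (7), its total loss is at most $6sN'$. Thus $n\le\sqrt{12N'}$. Adding the counts and erasing cycles proves the claim. ∎

The last lemma converts such paths into hitting probabilities.

**Lemma III.6.** Suppose a simple path from the cluster of $v$ to the cluster of $z$ has at most $m$ paid arcs. Then the walk of $W$ from $v$ hits $z$ within $3M^9$ steps with probability at least $M^{-14m-1}$.

*Proof.* By (3), each step independently uses $P$, $Q$ or $U$. We may assume $M\ge16$.

Suppose a cluster's closed walk has length $L\le M^2$ and takes $n_w$ steps from $w$. The mean return time to $w$ under $P$ is $L/n_w$. If $P_{wu}>0$, then $P_{wu}\ge1/n_w$, so the mean hitting time from $u$ to $w$ is at most $L$. Summing along paths bounds all mean hitting times within the cluster by $M^3$.

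It follows that the walk of $W$ reaches any prescribed node of its current cluster within $2M^3$ steps, using only $P$, with probability at least
$$\tfrac12(1-2\epsilon)^{2M^3}\ge\tfrac14.$$

A paid arc can therefore be crossed within $3M^3$ steps with probability at least $\epsilon^3/(4M)\ge M^{-14}$.

For a free arc $K\to K^\star$, each block of $3M^3$ steps begun in $K$ leaves $K$ with probability at least $\epsilon/4$. The walk stays in $K$ throughout $M^5$ blocks with probability at most $e^{-M/4}$. It uses $U$ during those blocks with probability at most $3M^{-4}$. Without $U$, it can leave only for $K^\star$. Thus it enters $K^\star$ within $3M^8$ steps with probability at least $1-1/M$.

The path has fewer than $M$ arcs. By the strong Markov property, the walk completes these moves and then hits $z$ within $3M^9$ steps with probability at least
$$M^{-14m}(1-1/M)^M/4\ge M^{-14m-1}.\qquad∎$$

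*Proof of Proposition III.3.* On the event in Lemma III.4, we have $N'\le21N$ and $\nu=O((N/r)\ln^3N)$.

Apply Lemmas III.5 and III.6 with $m=10\nu^2+4\sqrt{N'}$. Repeating the attempt to hit a node $z$ bounds its mean return time:
$$1/\pi_z\le1+3M^{14m+10}.$$
This proves the bound on $\|D\|_2$.

For the consensus time, choose $z\in F$ and take $m=5\nu^2$. Since $W_{zz}\ge1-M^{-12}$, a walk at $z$ stays there for $3M^9$ steps with probability at least $1/2$. All entries in column $z$ of $W^{3M^9}$ are therefore at least $\frac12M^{-14m-1}$. By (F2), $\ln\tau(W)=O(\nu^2\ln M)$. ∎

### D. Case with delays

**Proposition III.7.** Suppose links have fixed delays of at most $B<N$ rounds, and weights are chosen after $(B+1)r$ rounds. Then (4) and (5) hold for the extended matrix, in the worst case over networks and delays, with different absolute constants.

*Proof.* The extended network has at most $N^3$ nodes, so the logarithms in (F1) and (F2) grow by at most a factor of three. The stationary weights of real nodes are divided by the mean duration of a step. This multiplies $\|D\|_2$ by a factor between $1$ and $N$.

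For the lower bounds, give every link delay $B$. A node's information is then a function of its radius-$r$ view. Delays only slow the walk, so the escape bounds and the directed-cycle bound remain valid.

For the upper bounds, every node has time to collect its radius-$r$ view. Under Algorithm 1, the extended walk from any state hits $z\in F$ within $4M^{10}$ rounds with the probability given by Lemma III.6. It stays there for that long with probability at least $1/2$, so (F2) applies as before.

For the $O(N\ln N)$ bounds, use $W=(1-N^{-3})I+N^{-3}U$. From any state, the walk follows a shortest path to a fixed node and remains there until round $N^2$ with probability $N^{-O(N)}$. ∎

### E. DT-GO's convergence rate

The lower bound applies to the algorithm itself, even after an exact warm-up and without noise.

**Theorem III.8.** Let $1\le r\le N/288$. For every $r$-round rule, there are an $N$-node network without delays and an assignment of identifiers such that, with probability at least $3/4$, the matrix $W$ has the following property.

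There are $1$-smooth costs $f_v:\mathbb R\to\mathbb R$, depending on $W$, with $|f_v'|\le1$ and $f(0)-\inf f\le5/N$. For every $\tau_g\ge1$ and $0<\eta\le1$, iteration (1) started at zero with exact gradients satisfies
$$|f'(\tilde x(t))|\ge1/N\qquad\text{whenever}\qquad t\tau_g\le\tfrac13e^{a'\Lambda},$$
where $a'>0$ is an absolute constant.

For comparison, centralized gradient descent with unit step reaches $|f'|<1/N$ within $10N$ iterations.

*Proof.* Use the double lock with parameters (6), so that $1/\phi_0\ge e^{a'\Lambda}$. Fix identifiers for which the event in Proposition III.2(ii) has probability at least $3/4$, and work on that event.

Choose a node $u$ with $\pi_u\ge1/N$, so that $D_{uu}\le1$. Let $y$ be the start of the entry path in the other half. Define
$$f_u'(x)=\max\{-1,\min\{1,x-3\}\},\qquad f_y'(x)=-\big(\min\{1,\,x-1,\,4-x\}\big)_+,$$
and let all other costs be zero. The stated conditions hold, and $f'\le-1/N$ on $[0,3]$.

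We show by induction that all models lie in $[0,3]$ and $x_y(t)\le1$ while $3t\tau_g\phi_0\le1$. If this holds before iteration $t$, every gradient used so far at $y$ is zero. The gradient step at $u$ maps $[0,3]$ into itself, because $\eta D_{uu}\le1$. Averaging also preserves this interval.

The nodes in the half containing $y$ started at zero and have only averaged. Hence $x_y(t)$ is at most three times the probability that the walk from $y$ leaves that half in $t\tau_g$ steps. This gives $x_y(t)\le3t\tau_g\phi_0\le1$ and completes the induction. In particular, $\tilde x(t)\in[0,3]$. ∎

The example also limits the guarantee in [3]. Its network term grows as $1/(1-\beta)$, where $\beta$ is the norm of $W-W^\infty$ in $L^2(\pi)$. Let $H$ be one half of the double lock, and suppose both halves have $\phi\le\phi_0$. The stationary flows out of the two halves are equal, so each is at most $\phi_0\min\{\pi(H),1-\pi(H)\}$. Testing on $\mathbf 1_H-\pi(H)$ gives $1-\beta\le2\phi_0$.

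## IV. Numerical examples

The table evaluates Proposition III.2(ii) for three double locks whose sizes fit by (2). Each entry is a proved bound for all $r$-round rules; no simulation is involved.

| $N$ | $r$ | $(q,k,p)$ | Lower bound on $\tau^*(N,r)$ |
|---|---|---|---|
| $10^3$ | $2$ | $(50,1,73)$ | $10^{56}$ |
| $10^4$ | $10$ | $(40,3,235)$ | $10^{491}$ |
| $10^6$ | $1000$ | $(40,5,295)$ | $10^{1029}$ |

A diameter of order $N$ is not needed for slow consensus. With $p=1$, $q=16$, $k=\ell=r$ and shortest entry paths, the double lock has $N=\Theta(r^2)$ nodes and diameter $O(r)$. The rule sees a constant fraction of the diameter, yet its consensus time is $2^{\Omega(\sqrt N)}$ with probability at least $3/4$.

## V. Conclusions

For a fixed gossip matrix chosen in $r\le N/3$ rounds, we have determined the best worst-case network constants of DT-GO, up to powers of $\ln N$ in the exponent. Both remain exponential in $N$ through $r=O(\sqrt N)$. Beyond that point their logarithms decrease as $N^2/r^2$, except that $\ln\|D\|_2$ levels off near $\sqrt N$.

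Algorithm 1 uses large messages and very small weights; its purpose is to show that the lower bounds are nearly attained. Removing the logarithmic gaps, and attaining the trade-off with a deterministic rule, remain open.
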